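# Crowdsourcing with worker elimination: when only finitely many labels are wrong

Claude

*Autonomous unpublished manuscript*

**Abstract** When every task goes to $N$ randomly chosen crowd workers, a constant fraction of the inferred labels is wrong. We determine how much is gained by continually eliminating and replacing workers, in the two-coin model and without any ground truth. For every better-than-chance crowd whose sensitivity and specificity have a bounded joint density, an explicit integral decides between two outcomes. If it converges, one strategy that does not know the crowd labels an infinite stream of tasks with a finite expected number of mistakes. If it diverges, every strategy almost surely makes infinitely many mistakes, even if it is told all past true labels and the quality of every worker it has used. For uniform and truncated Gaussian crowds, five workers per task are necessary and sufficient. With two, three and four workers, the optimal numbers of mistakes on $m$ tasks are of order $m^{3/7}$, $m^{1/4}$ and $\ln m$. We also find the optimal error rate, up to logarithmic factors, when each worker accepts only $r$ tasks.

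**Keywords** crowdsourcing, label quality, worker elimination, two-coin model, mistake bound

## 1 Introduction

Supervised learning needs many labels, and crowdsourcing platforms supply them cheaply. The people who answer range from careful experts to spammers and adversaries, and the taskmaster usually has no answer key with which to tell them apart.

Two remedies are common. One is to give each task to several workers and aggregate their answers. The other is to stop using workers who often disagree with the aggregate. Together they form a loop: better workers give better labels, and better labels allow a stricter examination of new workers. The loop has costs. Each untested worker occupies a place that a trusted one could fill, and a bad group of trusted workers may keep selecting bad successors. This paper determines the label quality that the loop can reach.

### 1.1 Prior work

Wang and Zhou [1] analyzed both remedies in the two-coin model [2,3]. For uniform and truncated Gaussian crowds, they bounded the error of majority voting by a quantity exponentially small in the number $N$ of workers per task. They also gave conditions, based on agreement with the inferred labels, for recognizing workers of accuracy at most $1/2$. They did not analyze the labels obtained after elimination.

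For a given set of workers, aggregation is well understood. Zhang et al. [4] gave a provably near-optimal algorithm, and Gao et al. [5] found the exact error exponent. Karger et al. [6] showed that, when workers cannot be recalled, error $\varepsilon$ requires order $\ln(1/\varepsilon)$ answers per task in the worst case, even with adaptive assignment. In these settings, keeping the number of mistakes on $m$ tasks bounded takes order $\ln m$ answers per task.

Selection of workers without ground truth was studied in [7–9]. For a fixed finite set of workers, Liu and Liu [10] obtained polylogarithmic regret against the best subset. Bonald and Combes [11] obtained finite regret against an oracle that knows the accuracies. These benchmarks themselves err on a constant fraction of the tasks. Awasthi et al. [12] obtained low labeling costs by assuming that a positive fraction of the workers is perfect. In our model no worker is perfect.

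Searching an unlimited population with observed rewards is the infinitely many-armed bandit problem [13,14]. Our screening test borrows its idea of abandoning an arm at an early failure, but we observe no rewards. Quota rules for committees with two kinds of error are classical [15], and our Theorem 1 is related in spirit to the asymptotic optimality of identical sensors in decentralized detection [16].

### 1.2 Our focus and contributions

We keep $N$ fixed and optimize over all ways of hiring, eliminating and aggregating. There are three results.

- For every better-than-chance crowd with a bounded density, we give a necessary and sufficient condition for finitely many mistakes (Theorems 2 and 4). A single strategy succeeds whenever the condition holds.
- For power-law crowds and every $N\ge2$, we find the optimal number of mistakes on $m$ tasks up to a constant factor (Theorems 3 and 5).
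- For the same crowds, we find the optimal error rate up to logarithmic factors when each worker answers at most $r$ tasks (Theorems 3 and 6).

The upper bounds use no true labels. The lower bounds hold even when past labels and worker qualities are revealed. For the crowds of [1], the orders are as follows.

| Workers per task | 2 | 3 | 4 | 5 | $N\ge6$ |
|---|---|---|---|---|---|
| Mistakes on $m$ tasks | $m^{3/7}$ | $m^{1/4}$ | $\ln m$ | $1$ | $1$ |
| Error rate with workload $r$ | $r^{-3/5}$ | $r^{-5/6}$ | $r^{-12/11}$ | $r^{-33/25}$ | $r^{-N/4+O(1/N)}$ |

Section 2 describes the model. Section 3 proves the lower bounds, Section 4 constructs strategies that attain them, and Section 5 concludes. Standard inequalities are collected in Appendix A.

## 2 Preliminaries

Tasks arrive one at a time. Their labels $y_1,y_2,\ldots\in\{0,1\}$ are i.i.d. The class probabilities $\pi_0,\pi_1$ are at least a known number $\rho>0$.

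A worker with sensitivity $\alpha$ and specificity $\beta$ has false positive rate $u=1-\beta$ and false negative rate $v=1-\alpha$. Given the labels and these parameters, all answers are independent. New workers are drawn independently from a crowd distribution. We assume throughout that

- **(A1)** $(\alpha,\beta)$ has a density bounded by a constant $D$;
- **(A2)** $\mathbb E(\alpha+\beta)>1$.

Spammers and adversaries are therefore allowed, provided that the crowd is better than chance on average.

For each task, a *strategy* chooses a *panel* of $N\ge2$ distinct workers, each either used before (*old*) or *new*. It then sees their answers and outputs $\widehat y_i$. Let $M(m)$ be the number of mistakes on the first $m$ tasks. A *blind* strategy observes only the answers. An *informed* strategy also knows the crowd distribution, learns the parameters of the panel as soon as it is chosen, and learns $y_i$ after it outputs $\widehat y_i$.

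A worker is *$(p,q)$-good* if $u\le p$ and $v\le q$. A group is $(p,q)$-good if all its members are. *Reversing* a worker means complementing all her answers, which turns $(u,v)$ into $(1-u,1-v)$. Her *upright* version is the one with $u+v\le1$. Let $F(p,q)$ be the probability that the upright version of a new worker is $(p,q)$-good.

For integers $s,t\ge1$, the *quota rule of type $(s,t)$* uses $K=s+t-1$ workers and outputs 1 if at least $s$ of them answer 1. On a $(p,q)$-good group, its error probability is at most
$$2^K\max(p^s,q^t). \tag{1}$$
This suggests the following index, computed for the upright version of a worker $w$:
$$X_K(w)=\min_{s+t=K+1}\max(u^s,v^t),\qquad G_K(\varepsilon)=P\big(X_K(w)\le\varepsilon\big).$$
The index $X_K$ is nonincreasing in $K$, and
$$\frac{G_K(\varepsilon)}K\le\max_{s+t=K+1}F(\varepsilon^{1/s},\varepsilon^{1/t})\le G_K(\varepsilon),\qquad F(p,q)\le2Dpq. \tag{2}$$

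The constants $c,C>0$, and those in $O(\cdot)$ and $\asymp$, may depend on $N$, $\rho$, the class probabilities and the crowd distribution.

A *power-law crowd* is one with $F(p,q)\asymp p^aq^b$ on $(0,1]^2$. By (2), it has $a,b\ge1$ and
$$G_K(\varepsilon)\asymp\varepsilon^{\theta_K},\qquad \theta_K=\min_{s+t=K+1}\Big(\frac as+\frac bt\Big). \tag{3}$$
Note that $\theta_N\le\theta_{N-1}$. An example is given by independent $u\sim\mathrm{Beta}(a,a')$ and $v\sim\mathrm{Beta}(b,b')$ with $a'>a\ge1$ and $b'>b\ge1$.

## 3 Limits on label quality

### 3.1 General distribution

For a group $W$ of workers, let $P_0$ and $P_1$ be the laws of their answers under the two classes. Define the *overlap*
$$\omega(W)=\sum_z\min\big(P_0(z),P_1(z)\big)=\min_f\big[P_0(f=1)+P_1(f=0)\big].$$
Every rule based on these answers errs with probability at least $\rho\,\omega(W)$. Reversing a worker does not change the overlap. The first expression shows that $\omega(W\cup W')\ge\omega(W)\omega(W')$ for disjoint groups. A single upright worker has overlap $u+v$.

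**Theorem 1.** Every group $W$ of $K$ workers satisfies $\omega(W)\ge\min_{w\in W}X_K(w)$.

*Proof.* Write $\omega=\omega(W)$. We may assume that $\omega<1$ and that all workers are upright. The optimal rule $f=\mathbb I(P_1>P_0)$ is then nondecreasing in every answer.

Consider the pattern in which exactly the members of a set $S$ answer 1. If $f$ equals 1 on this pattern, it equals 1 whenever all of $S$ answer 1. Otherwise it equals 0 whenever everyone outside $S$ answers 0. Hence
$$\prod_{i\in S}u_i\le\omega\quad\text{or}\quad\prod_{i\notin S}v_i\le\omega .$$
Order the workers so that $u_1\ge\dots\ge u_K$. Let $k$ be the largest index with $u_k^k>\omega$, or $k=0$ if there is none. The first alternative fails for $S=\{1,\dots,k\}$, so $\prod_{i>k}v_i\le\omega$. Thus $k<K$, and some $i>k$ has $v_i^{K-k}\le\omega$. This worker also has $u_i^{k+1}\le u_{k+1}^{k+1}\le\omega$. Taking $(s,t)=(k+1,K-k)$ completes the proof. ∎

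By (1), Theorem 1 says that any group is matched, up to a constant factor, by independent copies of one of its members under a quota rule.

Let $e_i$ be the conditional probability that an informed strategy errs on task $i$. Here we condition on the past and on the choice of the panel, but not on the parameters of its new members. Put $c_0=\rho\,(\mathbb E\,\omega(w))^N>0$. New members are independent of the past, so Theorem 1 gives
$$e_i\ge c_0\min_{w\text{ old member}}X_K(w)\quad\text{if the panel has at most $K$ old members}. \tag{4}$$
An empty minimum equals 1. We can always take $K=N$, and we can take $K=N-1$ whenever someone is hired.

List the workers $w_1,w_2,\ldots$ in the order in which they would be hired, and set
$$Z_K(n)=\min_{l\le n}X_K(w_l),\qquad S_n=\sum_{l=0}^{n-1}Z_{N-1}(l).$$
If fewer than $n$ workers are hired during $m$ tasks, then $e_i\ge c_0Z_N(n)$ for all $i\le m$. Otherwise, for each $l<n$, the task that introduces $w_{l+1}$ has $e_i\ge c_0Z_{N-1}(l)$. A task introduces at most $N$ workers, so for all $m$ and $n$,
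$$\sum_{i\le m}e_i\ge c_0\min\big(S_n/N,\ mZ_N(n)\big). \tag{5}$$

**Theorem 2.** Let
$$I_N=\int_0^1\frac{\mathrm d\varepsilon}{G_{N-1}(\varepsilon)}.$$
If $I_N=\infty$, every informed strategy almost surely makes infinitely many mistakes.

*Proof.* Let $\tau(\varepsilon)$ be the index of the first worker with $X_{N-1}\le\varepsilon$. Then $S_\infty=\int_0^1\tau(\varepsilon)\,\mathrm d\varepsilon$, and $P(\tau(\varepsilon)\le x)\le xG_{N-1}(\varepsilon)$.

We use the argument of Jeulin's lemma [17]. Suppose that an event $E=\{S_\infty\le L\}$ has probability $\delta>0$. Then $E\cap\{\tau(\varepsilon)\ge\delta/(2G_{N-1}(\varepsilon))\}$ has probability at least $\delta/2$, so
$$L\ge\int_0^1\mathbb E\big[\tau(\varepsilon)\mathbb I(E)\big]\,\mathrm d\varepsilon\ge\frac{\delta^2}4I_N .$$
This is impossible, so $S_\infty=\infty$ almost surely.

By (A1), $Z_N(n)>0$ almost surely. Letting $m\to\infty$ and then $n\to\infty$ in (5) gives $\sum_ie_i=\infty$. Lemma A3 finishes the proof. ∎

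For $N\le4$, (2) gives $G_{N-1}(\varepsilon)=O(\varepsilon)$. Four workers per task therefore never suffice under (A1).

### 3.2 Power-law distribution

For a power-law crowd, define
$$\kappa_N=\frac{1-1/\theta_{N-1}}{1-1/\theta_{N-1}+1/\theta_N},\qquad \chi_N=\frac{1+1/\theta_{N-1}}{1+\theta_N},\qquad 
\Phi_N(m)=\begin{cases}1,&\theta_{N-1}<1,\\ \ln m,&\theta_{N-1}=1,\\ m^{\kappa_N},&\theta_{N-1}>1.\end{cases}$$

**Theorem 3.** For a power-law crowd, every informed strategy has $\mathbb EM(m)\ge c\,\Phi_N(m)$. If it gives at most $r$ tasks to each worker, then also $\mathbb EM(m)\ge c\,m\,r^{-\chi_N}$.

*Proof.* Since $e_1\ge c_0$, the first claim holds when $\theta_{N-1}<1$, and otherwise we may assume that $m$ is large.

Let $\theta_{N-1}>1$. As $P(Z_K(n)\le x)\le nG_K(x)$, with probability at least $1/2$ we have $Z_K(n)\ge cn^{-1/\theta_K}$ for both $K=N-1$ and $K=N$. Since $S_n\ge nZ_{N-1}(n)$, (5) gives
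$$\mathbb EM(m)\ge c\min\big(n^{1-1/\theta_{N-1}},\ mn^{-1/\theta_N}\big).$$
Balancing the two terms gives $cm^{\kappa_N}$.

Let $\theta_{N-1}=1$. Then
$$\mathbb ES_n=\int_0^1\sum_{l<n}\big(1-G_{N-1}(\varepsilon)\big)^l\,\mathrm d\varepsilon\ge c\ln n .$$
Since $S_n\le n$, the minimum in (5) equals $S_n/N$ unless $Z_N(n)<n/m$. Hence $\mathbb EM(m)\ge c\ln n-n^2G_N(n/m)$. Taking $n$ to be a small power of $m$ gives $c\ln m$.

For the second claim, let $H$ be the expected number of workers hired, and put $n=rH/m\ge1$. The decision to hire a worker is independent of her parameters. So the expected number of panels containing a worker with $X_K\le x$ is at most $rHG_K(x)$.

Choose $\varepsilon\asymp r^{-1/\theta_{N-1}}$ with $rG_{N-1}(\varepsilon)\le1/(2N)$. In expectation, at least $H/N$ panels contain a new worker, and at least $H/(2N)$ of these have no old member with $X_{N-1}\le\varepsilon$. By (4), $\mathbb EM(m)\ge c\varepsilon H$.

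Likewise, choosing $\delta\asymp n^{-1/\theta_N}$ with $nG_N(\delta)\le1/2$ gives $\mathbb EM(m)\ge c\delta m$. Therefore
$$\frac{\mathbb EM(m)}m\ge c\max\big(n\,r^{-1-1/\theta_{N-1}},\ n^{-1/\theta_N}\big)\ge c\,r^{-\chi_N}.\qquad∎$$

Both bounds reflect one conflict. Finding rarer workers requires more hiring, and a task used for hiring is protected by at most $N-1$ known workers.

## 4 Eliminating workers without ground truth

### 4.1 Screening and auditing

Put $A=32/\rho$. A *candidate* is a new worker whom we reverse, once and for all, with probability $1/2$. Her parameters have density at most $D$. When $p+q\le1$, she is $(p,q)$-good with probability $F(p,q)/2$.

A *jury* is a group of $N-1$ workers, with parameters $(u_i,v_i)$. It is *$\eta$-reliable* if
$$\prod_i(1-u_i)\ge\tfrac12,\qquad\prod_i(1-v_i)\ge\tfrac12,\qquad\prod_iu_i\le\eta,\qquad\prod_iv_i\le\eta.$$
A worker gives a *lone 1* if she answers 1 and the rest of the panel answers 0. A *lone 0* is defined symmetrically. Their frequencies play the role that pseudo-specificity and pseudo-sensitivity play in [1]. Next to an $\eta$-reliable jury, a worker gives a lone 1 with probability
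$$d=\pi_0u\prod_i(1-u_i)+\pi_1(1-v)\prod_iv_i,\qquad\text{so}\qquad \rho u/2\le d\le\max(u,\eta). \tag{6}$$
The same bounds hold for a lone 0, with $v$ in place of $u$.

We use two tests. Both have parameters $p,q$ and an integer $h\ge1$, and we write $T=\lceil h/\min(p,q)\rceil$.

**Screen$(p,q,h)$.** One candidate answers tasks together with the jury. She is eliminated after her $\tau$-th task if she has given more than $4p\tau$ lone 1s or more than $4q\tau$ lone 0s. She *passes* if she survives $T$ tasks.

**Lemma 1.** Suppose that the jury is $\min(p,q)$-reliable and that $(p+q)(h+\ln T)\le1$.

1. A $(p,q)$-good candidate passes with probability at least $1/2$.
2. A candidate who is not $(Ap/2,Aq/2)$-good passes with probability at most $e^{-h}$.
3. Screening a random candidate takes $O(1)$ tasks in expectation.

*Proof.* For a $(p,q)$-good candidate, (6) and Lemma A2 show that each cause of elimination has probability at most $1/4$. This proves part 1.

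If $u>Ap/2$, then $d\ge\rho u/2\ge8p$. By Lemma A1, she survives $\tau$ tasks with probability at most $e^{-d\tau/8}\le e^{-2u\tau/A}$. The same holds for $v$. Taking $\tau=T$ proves part 2.

For part 3, we have one survival bound in terms of $u$ and one in terms of $v$, each equal to 1 below its threshold. Bound their minimum by their geometric mean and integrate against the density. A random candidate survives $\tau$ tasks with probability at most $DA^2(p+1/\tau)(q+1/\tau)$. The sum over $1\le\tau<T$ is $O(1+(p+q)(h+\ln T))=O(1)$. ∎

Screening is cheap but relies on the jury. The second test is valid whatever has happened before.

**Audit$(p,q,h)$.** A group of $N$ candidates answers $T$ tasks. Its first $N-1$ members then answer $h$ further tasks, each time with a different new worker who is not reversed. The group is *accepted* if all of the following hold:

- each of the two unanimous outcomes occurs in at least $\rho T/4$ of the first $T$ tasks;
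- in those tasks, each member gives at most $pT$ lone 1s and at most $qT$ lone 0s;
- in the last $h$ tasks, the answers of the first member and of the new workers have positive empirical covariance.

**Lemma 2.** Suppose that $p+q\le1/(AN)$.

1. A group that is not $(Ap,Aq)$-good is accepted with probability $O(e^{-ch})$.
2. If $q^{N-1}\le p$ and $p^{N-1}\le q$, a $(p/2,q/2)$-good group is rejected with probability $O(e^{-ch})$.

*Proof.* If the first member has parameters $(u,v)$, the covariance being estimated is
$$\pi_0\pi_1(1-u-v)\big(\mathbb E(\alpha+\beta)-1\big). \tag{7}$$
When $|1-u-v|\ge1/2$, (A2) and Hoeffding's inequality show that the estimate has the sign of (7) with probability $1-O(e^{-ch})$.

For part 1, Lemma A1 lets us assume that both unanimous outcomes have probability at least $\rho/8$. It also lets us assume that each member gives a lone 1 with probability at most $2p$ and a lone 0 with probability at most $2q$.

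Some class $k$ then has $P(y=k,\text{ all answer }0)\ge\rho/16$. By conditional independence, every member $w$ satisfies
$$2p\ge P(w\text{ gives a lone }1)\ge\frac\rho{16}\,P(w\text{ answers }1\mid y=k).$$
So all members answer 1 on class $k$ with probability at most $Ap$. In the same way, there is a class $k'$ on which all members answer 0 with probability at most $Aq$. Since $A(p+q)\le1/2$, we have $k\ne k'$.

If $k=0$, the group is $(Ap,Aq)$-good. If $k=1$, then $1-u-v\le-1/2$, and the covariance condition fails with probability $1-O(e^{-ch})$.

For part 2, both unanimous outcomes have probability at least $\rho/2$. A given member gives a lone 1 with probability at most $\max(p/2,(q/2)^{N-1})=p/2$, and a lone 0 with probability at most $q/2$. Also $1-u-v\ge1/2$. The claim follows from Lemma A1. ∎

### 4.2 General distribution

Define $\ell_1(\varepsilon)=2A^N\varepsilon$, and $\ell_s(\varepsilon)=\varepsilon^{1/s}$ for $s\ge2$. Let $j_0$ be the least integer with $4A^{N+1}2^{-j_0}\le1$.

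The **elimination strategy** maintains a jury with a type $(s,t)$, where $s+t=N$. It starts with $N-1$ new workers and any type. It then runs stages $j=j_0,j_0+1,\ldots$, where stage $j$ uses $\varepsilon=2^{-j}$ and $h=j^3$.

1. For each type $(s,t)$ with $s+t=N$, put $p=\ell_s(\varepsilon)$ and $q=\ell_t(\varepsilon)$, and start a *search*. The searches take turns, one task at a time, and use separate candidates.
2. A search repeats the following *attempt*: screen candidates until $N$ have passed, and then apply Audit$(p,q,h)$ to them. It uses Screen$(p/A,q/A,h)$ if $N\ge3$, and Screen$(2Ap,2Aq,h)$ if $N=2$.
3. If no group has been accepted after $2^{j^2}$ tasks, this *first phase* ends. In the *second phase*, the searches restart and audit groups of $N$ unscreened candidates.
4. The stage ends when a group is accepted. Its first $N-1$ members become the jury, with the type of their search.

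A screening task is labeled by the quota rule of the jury. An audit task is labeled by the quota rule of its search, applied to the first $N-1$ members of the group. The strategy is blind and depends only on $N$ and $\rho$.

A jury of type $(s,t)$ has *level $j$* if it is $(A\ell_s(2^{-j}),A\ell_t(2^{-j}))$-good. Level $j$ implies level $j-1$. By (1), a level-$j$ jury errs with probability $O(2^{-j})$.

If $N\ge3$ and $x$ is small, then $\ell_s(x)^{N-1}\le x$ for all $s\le N-1$. Hence, for large $j$, a level-$j$ jury is
$$A^{N-1}2^{-j}\text{-reliable if }N\ge3,\qquad 2A^32^{-j}\text{-reliable if }N=2. \tag{8}$$

**Lemma 3.** Suppose that $N\ge3$ and $G_{N-1}(\varepsilon)\ge c\varepsilon^B$ for some constant $B$, or that $N=2$ and the crowd is a power-law crowd. Then every stage has finite expected length. Moreover, there are integers $\Lambda_j\asymp1/G_{N-1}(A^{-N}2^{-j})$ such that the following hold for large $j$.

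1. From any jury, stage $j$ has expected length $O(2^{j^2})$ and produces a level-$j$ jury with probability $1-O(e^{-cj^3})$.
2. From a jury of level $j-1$, the first phase lasts more than $k\Lambda_j$ tasks with probability at most $2^{-k}$, for $k=1,2,\ldots$
3. From a jury of level $j-1$, the expected number of mistakes in the first $m$ tasks of the stage is $O(2^{-j}\min(m,\Lambda_j))$.

*Proof.* Every answer pattern has positive probability, so an unscreened group is accepted with positive probability. Each stage therefore has finite expected length.

Let $j$ be large. The conditions on $p,q,h$ in Lemmas 1 and 2 then hold for all searches. By (2), at least one search has
$$f:=F(p/A,q/A)\ge G_{N-1}(A^{-N}\varepsilon)/N\ge2^{-O(j)}.$$
Fix such a search and call it *favorable*.

*Part 1.* In the second phase, the favorable search draws a $(p/2,q/2)$-good group with probability at least $(f/2)^N$. Each audit takes $2^{O(j)}$ tasks. By Lemma 2, the second phase has expected length $2^{O(j)}$.

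The expected length of the stage, and hence the expected number of audits, is therefore $O(2^{j^2})$. Each audit accepts a group that is not $(Ap,Aq)$-good with conditional probability $O(e^{-cj^3})$. A union bound proves part 1.

*Part 2.* By (8), the jury is reliable enough for Lemma 1 in every search. For $N\ge3$, this is because $2A^{N-1}\varepsilon\le\min(p,q)/A$. For $N=2$, it is because $4A^3\varepsilon=2Ap=2Aq$.

In the favorable search, a candidate passes with probability at least $f/4$. By Lemma 1 and Wald's identity, finding $N$ who pass takes $O(1/f)$ tasks in expectation. Any single test of this search takes at most $O(j^3/\min(p,q))=O(1/(pq))=O(1/f)$ tasks.

Next, a candidate who passes is $(p/2,q/2)$-good with probability bounded below. For $N\ge3$, this probability is at least $1-4e^{-h}/f$. For $N=2$, it is at least
$$\frac{F(p/2,q/2)/4}{F(A^2p,A^2q)+e^{-h}}\ge c .$$
By Lemma 2, each fresh attempt succeeds with probability bounded below. Thus, after any history, the expected remaining length of the first phase is $O(1/f)$. Lemma A4 proves part 2.

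*Part 3.* At most $2^{j^2}$ candidates are screened. Except with probability $2^{j^2}e^{-j^3}$, all who pass are $(A^2p,A^2q)$-good for their search. As long as this holds, (1) shows that each task of the first phase has conditional error probability $O(\varepsilon)$. By part 2, the first phase contributes
$$O\big(\varepsilon\min(m,\Lambda_j)+2^{2j^2}e^{-j^3}\big)$$
expected mistakes. The second term is $O(\varepsilon)$.

Since $\Lambda_j=2^{O(j)}$, part 2 also shows that the second phase is reached with probability $O(2^{-j^2})$. Its expected length is $2^{O(j)}$, so it contributes $O(\varepsilon)$. ∎

**Theorem 4.** Under the hypothesis of Lemma 3, the elimination strategy satisfies
$$\mathbb EM(m)\le C\int_0^1\min\Big(m,\frac1{G_{N-1}(\varepsilon)}\Big)\,\mathrm d\varepsilon\quad\text{for all }m. \tag{9}$$
For every crowd with $I_N<\infty$, its expected total number of mistakes on the infinite stream is finite.

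*Proof.* Any fixed number of initial stages contributes $O(1)$. For large $j$, stage $j$ starts without a jury of level $j-1$ with probability $O(e^{-cj^3})$. These events contribute $O(\sum_je^{-cj^3}2^{j^2})=O(1)$ in total.

The remaining contribution is $O(\sum_j2^{-j}\min(m,\Lambda_j))$. The integrand in (9) is nonincreasing and at least 1. Comparing the $j$-th term with the integral over $[A^{-N}2^{-j-1},A^{-N}2^{-j}]$ proves (9).

Now let $I_N<\infty$. Then $N\ge5$, and monotonicity gives $\varepsilon/G_{N-1}(\varepsilon)\le I_N$. So the hypothesis of Lemma 3 holds with $B=1$, and we let $m\to\infty$ in (9). ∎

Theorems 2 and 4 cover every crowd satisfying (A1) and (A2). If some informed strategy has a positive probability of making only finitely many mistakes, then the blind elimination strategy has a finite expected number of mistakes.

### 4.3 Power-law distribution

To attain Theorem 3, we also need panels in which all $N$ places are filled by selected workers. The required error rates can be smaller than the jury's own, and then screening alone cannot detect them.

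**Lemma 4.** Consider a power-law crowd. For large $n$, put $\varepsilon=n^{-1/\theta_{N-1}}$ and $\delta=n^{-1/\theta_N}$. Given an $\varepsilon$-reliable jury, a blind procedure selects $N$ workers and a quota rule with expected error probability $O(\delta)$. The jury answers every task of the procedure, and the expected remaining number of tasks is $O(n)$ after any history.

*Proof.* Let $(s,t)$ attain $\theta_N$ in (3). Exchanging the two classes if necessary, assume $s\le t$, so that $t\ge2$. Put $p=\delta^{1/s}$, $q=\delta^{1/t}$ and $h=\lceil\ln^2n\rceil$. Then $p^aq^b=1/n$. Since
$$\theta_N\le\theta_{N-1}\le\frac as+\frac b{t-1}\le\frac t{t-1}\,\theta_N,$$
we have
$$\delta\le\varepsilon\le q^{t-1}. \tag{10}$$
Each single screening below takes at most $\lceil h/p\rceil=O(n)$ tasks.

*Case $s\ge2$.* Here $\varepsilon\le\delta^{1/2}\le p\le q$. Apply Screen$(p,q,h)$ until $N$ candidates pass. By Lemma 1, this takes $O(n)$ tasks in expectation. The group is $(Ap,Aq)$-good except with probability $O(ne^{-h})=o(\delta)$. Now use (1).

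*Case $s=1$.* Here $t=N$ and $p=\delta=q^N$. Apply Screen$(\varepsilon,q,h)$ until $L=\lceil(\varepsilon/p)^a\rceil+N$ candidates pass. Give each of them $R=\lceil\varepsilon/p^2\rceil$ further tasks with the jury, and select the $N$ with the fewest lone 1s in these tasks.

We first count tasks. The passing probability is of order $\varepsilon^aq^b$, so screening takes $O(L\varepsilon^{-a}q^{-b})=O(n)$ tasks in expectation. Write $\varepsilon=q^x$. Then
$$x=\frac{aN+b}{\theta_{N-1}}\ge\frac{aN+b}{a+b/(N-1)}\ge N-1+\frac1{1+b}.$$
As $a,b\ge1$, we get $(a+1)x\ge2N-2+2/(1+b)\ge2N-b$. This means $\varepsilon^{a+1}\le p^2q^{-b}$, and so $LR=O(p^{-a}q^{-b})=O(n)$.

We next bound the error. Except with probability $o(\delta)$, all $L$ workers are $(A\varepsilon,Aq)$-good. Conditionally on this event they are i.i.d., and Lemma 1 gives
$$P(u\le z)\asymp(z/\varepsilon)^a\quad\text{for }0<z\le A\varepsilon .$$
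By (6), a worker's probability of a lone 1 is $d=\gamma u+\eta-v\eta$, where $\gamma\in[\rho/2,1]$ and $\eta\le\varepsilon$ depend only on the jury. We have $d\le A\varepsilon$, and $v\eta\le Aq\varepsilon\le Ap$ by (10).

Fix $z=\lambda p\le A\varepsilon$, with $\lambda$ at least a large constant. Call a worker *quiet* if her observed frequency of lone 1s is at most $\eta+\gamma z/2$.

For a worker with $u>z$, being quiet requires a downward deviation of at least $\gamma u/4$. By Lemma A1, this has probability at most $e^{-cu^2/p^2}$. Summing over dyadic ranges of $u$, some such worker is quiet with probability
$$O\Big(\sum_{k\ge0}(2^k\lambda)^ae^{-c4^k\lambda^2}\Big)=O(e^{-c\lambda}).$$

A worker with $u\le z/4$ is quiet with probability at least $1/2$ by Chebyshev's inequality, since her observed frequency has variance at most $Ap^2$. The number of quiet workers is thus binomial with mean at least $c\lambda^a$. It is below $N$ with probability $O(e^{-c\lambda})$.

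Outside these two events, all selected workers are quiet and have $u\le\lambda p$. Integrating over $\lambda$, their largest $u$ has expectation $O(p)$. The quota rule of type $(1,N)$ therefore has expected error $O(p+q^N)=O(\delta)$. ∎

**Theorem 5.** For a power-law crowd and every $N\ge2$ and $m\ge2$, some blind strategy has $\mathbb EM(m)\le C\,\Phi_N(m)$. It depends only on $N,\rho,a,b$ and $m$.

*Proof.* For $\theta_{N-1}\le1$, this follows from (9).

For $\theta_{N-1}>1$, we may assume that $m$ is large. Choose $n$ so that the numbers in Lemma 4 satisfy $n\varepsilon=m\delta=m^{\kappa_N}$. Let $J$ be the least integer with $2A^{N+1}2^{-J}\le\varepsilon$.

Run the elimination strategy through stage $J$. As in Theorem 4, this costs $O(\sum_{j\le J}2^{j(\theta_{N-1}-1)})=O(n\varepsilon)$ expected mistakes. Except with probability $O(e^{-cJ^3})=o(1/m)$, the resulting jury has level $J$, and so is $\varepsilon$-reliable by (8).

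Apply Lemma 4, labeling its tasks by the jury's rule. This costs $O(n\varepsilon)$. Give all remaining tasks to the selected panel, at cost $O(m\delta)$. If the $m$ tasks run out earlier, the cost is only smaller. ∎

So far, workers could be kept indefinitely. The next theorem removes this assumption.

**Theorem 6.** For a power-law crowd, every $N\ge2$ and all large $r$, some blind strategy gives at most $r$ tasks to each worker and satisfies
$$\lim_{m\to\infty}\frac{\mathbb EM(m)}m\le C\Big(\frac{\ln^2r}r\Big)^{\chi_N}.$$

*Proof.* Put $\bar r=r/\ln^2r$ and $n=\bar r^{\,\theta_N\chi_N}$. Then $n\le\bar r$, and
$$\delta:=n^{-1/\theta_N}=n\,\bar r^{\,-1-1/\theta_{N-1}}=\bar r^{\,-\chi_N}.$$
Let $J$ be the least integer with $2A^{N+1}2^{-J}\le\bar r^{\,-1/\theta_{N-1}}$. Then $\Lambda_j=O(\bar r)$ for $j\le J$, and a level-$J$ jury satisfies the hypothesis of Lemma 4.

A *run* consists of stages $j_0,\dots,J$, followed by $\lceil r^{\chi_N}\rceil$ *rounds*. In a round, the jury selects $\lceil\bar r/n\rceil$ panels by Lemma 4, and each panel labels $\lfloor r/2\rfloor$ tasks. Stage $J$ is then repeated to replace the jury. The run is aborted if a worker would receive more than $r$ tasks. The strategy performs independent runs forever.

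We first show that a run is completed with probability at least $1/2$. In a stage with $2^{j^2}\le r/3$, nobody answers more than $r/3$ tasks. Indeed, the first phase is at most that long, and a worker of the second phase takes part in one audit of length $2^{O(j)}$.

For every other stage, Lemma 3 bounds the probability of a length above $r/3$ by
$$O\big(e^{-c(\ln r)^{3/2}}+2^{-c\ln^2r}\big).$$
By Lemmas 4 and A4, the same bound holds for the total time spent selecting panels in one round. There are only polynomially many such events, so with high probability none occurs. A juror then answers at most $r/3$ tasks in each of three periods: as a candidate, while selecting panels, and while being replaced. A member of a selected panel answers at most $r/3+r/2$ tasks. So the run is not aborted.

The expected length of a run is therefore at least $c\,r^{\chi_N}(\bar r/n)\,r$, and it is finite. The initial stages cost $O(r)$ expected mistakes. Each round costs $O(\bar r\,2^{-J}+(\bar r/n)\,r\delta)$. This includes the event of probability $O(e^{-cJ^3})$ that its jury does not have level $J$, in which case the round has expected length $O(2^{J^2})$.

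By Lemma A5, the long-run error rate is $O(r^{-\chi_N}+n2^{-J}/r+\delta)=O(\bar r^{\,-\chi_N})$. ∎

We finally return to the two crowds of [1]. In the first, $(\alpha,\beta)$ is uniform on the part of $[0,1]^2$ where $\pi_1\alpha+\pi_0\beta\ge\pi_1$, with $\pi_1\le\pi_0$. In the second, $\alpha$ and $\beta$ are Gaussians truncated to $[0,1]$ with modes above $1/2$. We take them to be independent and the same for all tasks.

**Corollary 1.** For both crowds, finitely many mistakes are achievable if and only if $N\ge5$. The optimal orders are those in the table of Subsection 1.2, up to constants in the first row and logarithmic factors in the second.

*Proof.* Both densities are bounded, and are bounded away from zero on $\{u+v\le1\}$. Both have $\mathbb E\alpha>1/2$ and $\mathbb E\beta>1/2$. So they are power-law crowds with $a=b=1$, and $\theta_K=(K+1)/\lfloor(K+1)^2/4\rfloor$. In particular, $\theta_1,\dots,\theta_5$ equal $2,\frac32,1,\frac56,\frac23$. Now apply Theorems 2–6. ∎

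Five workers suffice because the strategy does not simply keep the most accurate ones. Among $n$ workers from these crowds, the most accurate typically have $u\asymp v\asymp n^{-1/2}$. By Theorem 1, four of them err with probability at least $c/n$, which is not summable over $n$.

Workers with $u\asymp n^{-3/5}$ and $v\asymp n^{-2/5}$ are equally rare and individually less accurate. Yet four of them, with a quota of two, err with probability $O(n^{-6/5})$, which is summable. The fifth place is then free for screening.

## 5 Conclusion

With worker elimination, a fixed number of answers per task can keep the total number of wrong labels finite, although no worker is perfect and no true label is ever observed. Under (A1) and (A2), this is possible exactly when $I_N<\infty$. For power-law crowds, revealing past labels and worker qualities improves the optimal number of mistakes by at most a constant factor.

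The analysis assumes conditionally independent answers and error rates that do not depend on the task. Its constants are large, and we have not tuned the strategy for practice. The lower bounds use the fact that a panel is chosen before any of its answers is seen. Finding the corresponding criterion for workers chosen one at a time within a task, for tasks of varying difficulty, or for more than two classes is left open.

## References

1. Wang W, Zhou Z-H. Crowdsourcing label quality: a theoretical analysis. Sci China Inf Sci, 2015, 58(11)
2. Dawid A P, Skene A M. Maximum likelihood estimation of observer error-rates using the EM algorithm. Appl Stat, 1979, 28: 20–28
3. Raykar V C, Yu S, Zhao L H, et al. Learning from crowds. J Mach Learn Res, 2010, 11: 1297–1322
4. Zhang Y, Chen X, Zhou D, et al. Spectral methods meet EM: a provably optimal algorithm for crowdsourcing. arXiv:1406.3824, 2014
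5. Gao C, Lu Y, Zhou D. Exact exponent in optimal rates for crowdsourcing. arXiv:1605.07696, 2016
6. Karger D R, Oh S, Shah D. Budget-optimal task allocation for reliable crowdsourcing systems. Oper Res, 2014, 62: 1–24
7. Dekel O, Shamir O. Vox populi: collecting high-quality labels from a crowd. In: Proceedings of COLT, 2009
8. Donmez P, Carbonell J G, Schneider J. Efficiently learning the accuracy of labeling sources for selective sampling. In: Proceedings of KDD, 2009
9. Heinecke S, Reyzin L. Crowdsourced PAC learning under classification noise. arXiv:1902.04629, 2019
10. Liu Y, Liu M. An online learning approach to improving the quality of crowd-sourcing. In: Proceedings of SIGMETRICS, 2015
11. Bonald T, Combes R. A streaming algorithm for crowdsourced data classification. arXiv:1602.07107, 2016
12. Awasthi P, Blum A, Haghtalab N, et al. Efficient PAC learning from the crowd. In: Proceedings of COLT, 2017
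13. Berry D A, Chen R W, Zame A, et al. Bandit problems with infinitely many arms. Ann Stat, 1997, 25: 2103–2116
14. Bonald T, Proutière A. Two-target algorithms for infinite-armed bandits with Bernoulli rewards. In: Advances in Neural Information Processing Systems 26, 2013
15. Sah R K, Stiglitz J E. Committees, hierarchies and polyarchies. Econ J, 1988, 98: 451–470
16. Tsitsiklis J N. Decentralized detection by a large number of sensors. Math Control Signals Syst, 1988, 1: 167–182
17. Jeulin T. Sur la convergence absolue de certaines intégrales. In: Séminaire de Probabilités XVI. Springer, 1982
18. Boucheron S, Lugosi G, Massart P. Concentration Inequalities. Oxford University Press, 2013
19. Durrett R. Probability: Theory and Examples. 5th ed. Cambridge University Press, 2019
20. Ross S M. Stochastic Processes. 2nd ed. Wiley, 1996

## Appendix A

**Lemma A1 (Hoeffding and Chernoff bounds [18]).** Let $\widehat d$ be the mean of $T$ independent Bernoulli variables with parameter $d$. For $x>0$,
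$$P(|\widehat d-d|\ge x)\le2e^{-2Tx^2},\qquad P(\widehat d\le d-x)\le e^{-Tx^2/(2d)}.$$
If $x\ge2d$, then $P(\widehat d\ge x)\le e^{-Tx/6}$.

**Lemma A2 (Maximal inequality [19]).** For i.i.d. nonnegative $\xi_1,\xi_2,\ldots$ and $x>0$,
$$P\Big(\sup_{\tau\ge1}\frac{\xi_1+\dots+\xi_\tau}\tau>x\Big)\le\frac{\mathbb E\xi_1}x .$$

**Lemma A3 (Conditional Borel–Cantelli lemma [19]).** Let $(\mathcal F_i)$ be a filtration and let $E_i\in\mathcal F_{i+1}$. If $\sum_iP(E_i\mid\mathcal F_i)=\infty$ almost surely, then almost surely infinitely many $E_i$ occur.

**Lemma A4.** Let $\Lambda$ be a positive integer. If the expected remaining length of a procedure is at most $\Lambda/2$ after every history, then its length exceeds $k\Lambda$ with probability at most $2^{-k}$.

*Proof.* Apply Markov's inequality conditionally at times $0,\Lambda,\dots,(k-1)\Lambda$. ∎

**Lemma A5 (Renewal reward theorem [20]).** Suppose that a process consists of i.i.d. runs with finite expected length and nonnegative costs of finite expectation. Then its expected cost per unit time converges to the expected cost of a run divided by the expected length of a run.
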